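\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,microtype}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Supp}{Supp}

\begin{document}
\title{Truthful Penalties for Proper Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Call a function $T$ of a forecast a \emph{truthful penalty} if some proper scoring rule stays proper when any nonnegative multiple of $T$ is subtracted from it.
  Expected scores of $-\infty$ are allowed, and are needed unless $T$ is constant.
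  On a finite simplex, the truthful penalties are the nondecreasing functions of the support.
  This paper treats infinite outcome spaces.
  On the set of all distributions on $\reals^d$, a pointwise limit superior of weakly continuous functionals is a truthful penalty if and only if Bayesian updating almost surely never increases it.
  The same criterion holds for continuous penalties on $\sigma$-compact sets of beliefs.
  It holds for every Borel penalty if, given any probability measure on beliefs, a null set of beliefs may be discarded; without this exception it can fail.
  For max-functionals with the regularity above, the criterion also decides whether a proper scoring rule can separate their values, which is known to be impossible when expected scores are finite.
\end{abstract}

\section{Introduction}
Suppose a forecaster is paid by a proper scoring rule and then fined for the complexity of her forecast.
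Usually the fine leads her to report something simpler than she believes.
Which fines can be imposed, at any strength, without making her lie?

Such fines exist.
With finitely many outcomes, the rule
  \[ S(p,y) = \log p(y) - \lambda \, |\Supp(p)| \]
is strictly proper for every $\lambda \geq 0$, because a report that omits a possible outcome has expected score $-\infty$.
Scores that depend on the support in this way appear in \citet{chen2016} and \citet{waggoner2021}.
The latter explains their geometry: they come from discontinuous convex functions, whose vertical tangents are described by linear functions to the extended reals.
It leaves infinite dimensions for future work.

There, a tangent can be vertical for reasons unrelated to supports.
For a real outcome $Y$, let $u_p = 1/(1 + \E_p Y^2)$ and
  \[ S(p,y) = -(1-u_p)^2 - u_p^2 \, y^2 - \lambda \, \one\{\E_p Y^2 = \infty\} . \]
Every score is a real number, yet this rule is also proper for every $\lambda \geq 0$.
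A forecaster who conceals an infinite variance saves $\lambda$ and expects to lose an infinite amount.

We will see that, under regularity assumptions, a single principle accounts for all such fines:
\begin{quote}
  \emph{A penalty is truthful if and only if, for every prior and every signal, the posterior almost surely has a penalty no larger than the prior's.}
\end{quote}
The main result, Theorem \ref{thm:simplex}, proves this on the set of all distributions on a Polish space, for penalties whose strict sublevel sets are described by countably many finiteness conditions (Definition \ref{def:index}).
If the outcome space is $\sigma$-compact, it also proves this for every limit superior of a sequence of weakly continuous functionals.
The proof builds a strictly proper rule from the penalty.
So one can truthfully charge for the quantization dimension of a forecast, for its Zipf exponent, or for its missing moments.
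One cannot charge for lacking a density, or for having a tail that is not $O(1/x)$.

Theorem \ref{thm:general} proves the principle for continuous penalties on $\sigma$-compact sets of beliefs, such as continuously parameterized finite-dimensional models.
It follows that the principle holds for \emph{every} Borel penalty if truthfulness is required only off a null set, for each probability measure on beliefs (Corollary \ref{cor:ae}).
Without either regularity or a null set, it is false (Proposition \ref{prop:sharp}).

\paragraph{Discontinuous properties of forecasts.}
The question has a second form in forecast evaluation.
If a forecast's expected score is nearly optimal, must it nearly get a given property $T$ right?
\citet{brehmer2019} proved that the answer is no for nonconstant \emph{max-functionals}, whose value at a mixture is the largest value of its components.
The tail index is the standard example.
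Their theorem assumes that all expected scores are finite.
Without that assumption, the question becomes equivalent to ours (Proposition \ref{prop:separate}).
Corollary \ref{cor:max} answers it for every max-functional with the regularity required by Theorem \ref{thm:simplex}.
All results here concern expected scores; no claim is made about detecting errors from a sample of fixed size.

\paragraph{Preliminaries.}
The outcome space $\Y$ is Polish.
$\M$ is the set of finite nonnegative Borel measures on $\Y$, and $\Delta \subseteq \M$ the set of probability measures.
Both carry the weak topology, and $\|\cdot\|$ is the total variation norm.
A \emph{weight} is a Borel function $w: \Y \to [0,\infty]$.
We write $\mu(w) = \int w \, d\mu$ and use $0 \cdot \infty = 0$.
The restriction of $\mu$ to $A$ is $\mu|_A$.
The \emph{barycenter} of a finite Borel measure $\pi$ on $\M$ is the measure $\bar\pi(A) = \int \mu(A) \, d\pi(\mu)$.

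A \emph{scoring rule} on $\P \subseteq \Delta$ is a map $S: \P \times \Y \to [-\infty,\infty)$ that is Borel in $y$; measurability in $p$ is not required.
As in \citet{gneiting2007}, all rules are assumed regular: the expected score $S(p;q) = \int S(p,y) \, dq(y)$ exists in $[-\infty,\infty)$ for all $p,q \in \P$, and is finite when $p=q$.
The \emph{regret} of report $p$ under belief $q$ is $D(p,q) = S(q;q) - S(p;q)$.
The rule is \emph{proper} if $D \geq 0$, and \emph{strictly proper} if $D(p,q) > 0$ whenever $p \neq q$.

\section{Truthful penalties}
Throughout, $\P \subseteq \Delta$ is Borel, and a \emph{penalty} is a Borel function $T: \P \to \reals$.

\begin{definition}[Tolerates, truthful] \label{def:truthful}
  A scoring rule $S$ on $\P$ \emph{tolerates} $T$ if $S(p,y) - \lambda T(p)$ is proper for every $\lambda \geq 0$.
  The penalty is \emph{truthful} on $\P$ if some rule tolerates it.
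\end{definition}

\begin{lemma}[Verticality] \label{lemma:vertical}
  A proper rule $S$ tolerates $T$ if and only if
  \begin{equation} \label{eqn:vertical}
    S(p;q) = -\infty \quad \text{whenever} \quad T(p) < T(q) .
  \end{equation}
  In this case the rule $S(p,y) - \lambda T(p)$ has regret $D(p,q) + \lambda \, |T(p) - T(q)|$.
\end{lemma}
\begin{proof}
  The penalized rule has regret $D(p,q) + \lambda (T(p) - T(q))$.
  If $T(p) \geq T(q)$, this is nonnegative and has the stated form.
  If $T(p) < T(q)$, it is nonnegative for all $\lambda$ exactly when $D(p,q) = \infty$, and then both expressions are infinite.
\end{proof}

The map $q \mapsto S(p;q)$ is a tangent at $p$ to the convex function $q \mapsto S(q;q)$.
Condition (\ref{eqn:vertical}) asks it to be vertical toward every belief with a larger penalty.
Only the order of the values of $T$ matters.
We may therefore call a functional with infinite values truthful if its arctangent is.

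\begin{definition}[Certificate, Bayes-monotone] \label{def:bayes}
  A \emph{certificate} for $T$ at $p \in \P$ is a weight $w$ with $p(w) < \infty$ and $q(w) = \infty$ for all $q \in \P$ with $T(q) > T(p)$.
  The penalty is \emph{Bayes-monotone} on $\P$ if, for every $p \in \P$ and every finite Borel measure $\pi$ on $\P$ with $\bar\pi \leq p$, we have $T(q) \leq T(p)$ for $\pi$-almost every $q$.
\end{definition}

To explain the name, recall that the possible laws of the posterior, starting from the prior $p$, are the probability measures on $\Delta$ with barycenter $p$.
Any $\pi$ with $\bar\pi \leq p$ becomes such a law after adding at most one atom, at the normalization of $p - \bar\pi$.
So the condition says that the posterior almost surely avoids $\{q \in \P : T(q) > T(p)\}$.

Taking $\pi$ to be a single atom shows that a Bayes-monotone penalty is \emph{monotone}, meaning that $T(q) \leq T(p)$ whenever $q \leq Cp$ for some constant $C$.

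\begin{proposition}[Necessity] \label{prop:necessary}
  A truthful penalty has a certificate at every $p \in \P$.
  A penalty with a certificate at every $p \in \P$ is Bayes-monotone.
\end{proposition}
\begin{proof}
  If $S$ tolerates $T$, then the negative part of $S(p,\cdot)$ is a certificate, by regularity and (\ref{eqn:vertical}).
  Now let $w$ be a certificate at $p$ and let $\bar\pi \leq p$.
  Then $\int q(w) \, d\pi(q) \leq p(w) < \infty$.
  So for almost every $q$ we have $q(w) < \infty$, hence $T(q) \leq T(p)$.
\end{proof}

\begin{corollary} \label{cor:finite}
  If $\Y$ is finite, the truthful penalties on $\Delta$ are exactly the functions of the support that are nondecreasing under inclusion.
\end{corollary}
\begin{proof}
  If $\Supp(q) \subseteq \Supp(p)$ then $q \leq Cp$ for some $C$, so every truthful penalty has this form.
  Conversely, the log score satisfies (\ref{eqn:vertical}) for each such function.
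\end{proof}

We turn to the link with forecast evaluation.
Say that a proper rule \emph{separates} $T$ if, for every $q \in \P$ and every sequence $p_n \in \P$ with $D(p_n,q) \to 0$, we have $T(p_n) \to T(q)$.
On a convex $\P$, a \emph{max-functional} is a $T$ with $T((1-\rho)p + \rho q) = \max\{T(p),T(q)\}$ for all $p,q \in \P$ and $0 < \rho < 1$.

\begin{proposition}[Separation] \label{prop:separate}
  A max-functional on a convex $\P$ is separated by some proper rule if and only if it is a truthful penalty.
\end{proposition}
\begin{proof}
  $(\impliedby)$
  By Lemma \ref{lemma:vertical}, some proper rule has regret at least $|T(p) - T(q)|$.

  $(\implies)$
  We use the mixing argument of \citet{brehmer2019}.
  Suppose $S$ separates $T$, and that $T(p) < T(q)$ but $D(p,q) < \infty$.
  Let $p_\rho = (1-\rho) p + \rho q$.
  Properness, used twice, gives
  \[ (1-\rho) S(p;p) + \rho S(p;q) \;\leq\; S(p_\rho;p_\rho) \;\leq\; (1-\rho) S(p_\rho;p) + \rho S(q;q) . \]
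  So $D(p_\rho,p) \leq \frac{\rho}{1-\rho} D(p,q)$, which tends to $0$ with $\rho$.
  But $T(p_\rho) = T(q) \neq T(p)$, a contradiction.
  Hence $S$ satisfies (\ref{eqn:vertical}).
\end{proof}

\section{Sizes and indices} \label{sec:sizes}
There are two obstacles to reversing Proposition \ref{prop:necessary}.
Bayes-monotonicity speaks of almost every posterior, whereas a certificate must exclude every belief with a larger penalty.
And the certificates at different beliefs must fit together, so that no forecaster prefers another's to her own.
This section deals with both for the following class of penalties.

\begin{definition}[Size, index] \label{def:index}
  A \emph{size} is a Borel map $N: \M \to [0,\infty]$ such that:
  \begin{enumerate}
    \item $N(c\mu) = cN(\mu)$ for all $c \geq 0$;
    \item $N(\mu_k) \uparrow N(\mu)$ whenever $\mu_k \uparrow \mu$ in $\M$. In particular, $N$ is nondecreasing.
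  \end{enumerate}
  A penalty $T$ on $\Delta$ is an \emph{index} if for each $t \in \reals$ there is a countable, possibly empty, family of sizes $N_j$ such that $T(q) < t$ exactly when $N_j(q) < \infty$ for some $j$.
\end{definition}

Typical sizes are $\mu(w)$ for a weight $w$, the tail bound $\sup_{x>0} x^{\alpha} \mu([x,\infty))$, and $(\sum_n \mu(\{n\})^s)^{1/s}$.
A size need be neither convex nor concave.

Indices can also be recognized topologically.
Recall that a set is $F_\sigma$ if it is a countable union of closed sets.
If $T = \limsup_n T_n$ with each $T_n$ lower semicontinuous, then
  \[ \{T < t\} = \bigcup_{s < t, \; s \in \mathbb{Q}} \; \bigcup_m \; \bigcap_{n \geq m} \{T_n \leq s\} \]
is $F_\sigma$.

\begin{proposition} \label{prop:fsigma}
  Let $\Y$ be $\sigma$-compact.
  If $T$ is monotone on $\Delta$ and every set $\{T < t\}$ is $F_\sigma$, then $T$ is an index.
\end{proposition}
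\begin{proof}
  Fix $t$ with $\{T<t\}$ nonempty, and let $L \subseteq \M$ consist of the nonnegative multiples of its members.
  Then $L = \bigcup_n F_n$ for closed cones $F_n$ containing $0$.
  By monotonicity, $\nu \leq \mu \in L$ implies $\nu \in L$.
  Write $\Y$ as an increasing union of compact sets $\Y_k$.
  Let $B_k$ be the compact set of measures carried by $\Y_k$ with mass at most $k$, and define
  \[ G_{nk} = \{\nu : \nu + \nu_0 \in F_n \text{ for some } \nu_0 \in B_k\}, \qquad
     C_{nk} = \{\mu : \nu \in G_{nk} \text{ for all } \nu \leq \mu\} , \]
  where $\mu,\nu$ range over $\M$.
  The set $G_{nk}$ is closed, and $0 \in C_{nk} \subseteq G_{nk} \subseteq L$.

  We claim that $C_{nk}$ is closed too.
  Let $\mu_i \to \mu$ with $\mu_i \in C_{nk}$.
  For continuous $f: \Y \to [0,1]$ we have $f\mu_i \to f\mu$, so $f\mu \in G_{nk}$.
  These measures are norm dense in $\{\nu : \nu \leq \mu\}$, so $\mu \in C_{nk}$.

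  It follows that $N_{nk}(\mu) = \inf\{c > 0 : \mu/c \in C_{nk}\}$ is homogeneous, nondecreasing and lower semicontinuous.
  Hence it is a size, and it is finite only on $L$.

  It remains to show that each $\mu \in L$ makes some $N_{nk}$ finite.
  The set $I = \{\nu : \nu \leq \mu\}$ is complete in norm and covered by the sets $F_n$.
  By Baire's theorem, some $F_n$ contains all members of $I$ within some distance $\delta > 0$ of some $\nu_1 \in I$.
  Choose $k \geq \|\mu\|$ large and $\varepsilon \in (0,1)$ small, so that $\nu_0 = (1-\varepsilon) \nu_1|_{\Y_k}$ satisfies $\|\nu_0 - \nu_1\| + \varepsilon \|\mu\| < \delta$.
  Then $\nu_0 \in B_k$, and $\nu + \nu_0 \in F_n$ for every $\nu \leq \varepsilon\mu$.
  So $N_{nk}(\mu) \leq 1/\varepsilon$.
\end{proof}

For a size $N$, consider the weights that bound it and their least expectation under $p$:
  \[ W_N = \{w : N(\mu) \leq \mu(w) \text{ for all } \mu \in \M\}, \qquad m_N(p) = \inf_{w \in W_N} p(w) . \]
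The set $W_N$ is convex and contains $w \equiv \infty$, and $m_N \geq N$ on $\Delta$.
The first lemma says that every belief has a best weight in $W_N$.
Its combination of Koml\'os's theorem with continuity under restriction follows the approach to dual attainment in \citet{beiglbock2025}.

\begin{lemma}[Attainment] \label{lemma:attain}
  For every size $N$ and every $p \in \Delta$, the infimum $m_N(p)$ is attained.
\end{lemma}
\begin{proof}
  We may assume $m_N(p) < \infty$.
  Take a minimizing sequence bounded in $L^1(p)$.
  By \citet{komlos1967}, every such bounded sequence has a subsequence whose Ces\`aro means converge $p$-almost everywhere to a finite limit.
  These means $w_j$ lie in $W_N$ and are still minimizing.
  Let $w = \lim_j w_j$ where a finite limit exists, and $w = \infty$ elsewhere.
  Fatou's lemma gives $p(w) \leq m_N(p)$.

  To see that $w \in W_N$, let $\mu \in \M$ satisfy $\mu(w) < \infty$.
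  The sets
  \[ A_k = \{y : w(y) < \infty, \text{ and } w_j(y) \leq k \text{ for all } j \geq k\} \]
  increase to $\{w < \infty\}$, which carries $\mu$.
  By bounded convergence,
  \[ N(\mu|_{A_k}) \leq \lim_j \int_{A_k} w_j \, d\mu \leq \mu(w) . \]
  Letting $k \to \infty$ gives $N(\mu) \leq \mu(w)$.
\end{proof}

The second lemma says that if no integrable weight bounds $N$, then $p$ dominates a mixture of measures of very large size.
It uses two published results, for a fixed $p \in \Delta$.
\begin{itemize}
  \item[(YH)] \citep{yosida1952}
    Let $\Lambda$ be a positive linear functional on $L^\infty(p)$.
    There are a $p$-integrable weight $w_0$ and Borel sets $A_k$, increasing to a set of full $p$-measure, such that $\Lambda(f) = p(w_0 f)$ whenever $f$ vanishes outside some $A_k$.
  \item[(ADS)] \citep[Theorem 5.1 and Proposition 3.2(ii)]{ambrosio2015}
    Let $E \subseteq \M$ be Borel.
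    Suppose no probability measure on $E$ has a barycenter with a density in $L^2(p)$.
    Then there is a weight $w_1$ with $p(w_1^2) < \infty$ and $\mu(w_1) = \infty$ for every $\mu \in E$.
\end{itemize}

\begin{lemma}[Duality] \label{lemma:dual}
  Let $N$ be a size and $p \in \Delta$ with $m_N(p) = \infty$.
  For every $\varepsilon > 0$ there is a probability measure $\pi$ on $U = \{\mu : N(\mu) > 1\}$ with $\bar\pi \leq \varepsilon p$.
\end{lemma}
\begin{proof}
  For $x \in \M$, let $V(x)$ be the supremum of $\pi(U)$ over finite measures $\pi$ on $U$ with $\bar\pi \leq x$.
  If $V(p) = \infty$, the conclusion follows by normalizing a $\pi$ of mass at least $1/\varepsilon$.
  So suppose $V(p) < \infty$.
  We will find a $p$-integrable member of $W_N$, a contradiction.

  The function $V$ is homogeneous, superadditive and nondecreasing.
  Moreover,
  \begin{equation} \label{eqn:restrict}
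    V(x|_{A_k}) \uparrow V(x) \quad \text{if the sets $A_k$ increase to a set that carries $x$.}
  \end{equation}
  Indeed, let $\pi$ be feasible for $x$.
  For $\pi$-almost every $\mu$ we have $\mu|_{A_k} \uparrow \mu$, so $\mu|_{A_k} \in U$ for large $k$.
  Restrict $\pi$ to $\{\mu : \mu|_{A_k} \in U\}$ and take its image under $\mu \mapsto \mu|_{A_k}$.
  The result is feasible for $x|_{A_k}$, and its mass tends to $\pi(U)$.

  We first bound $V$ on measures that have a density with respect to $p$.
  On the positive cone of $L^\infty(p)$, the function $f \mapsto V(fp)$ is concave and lies between $0$ and $\|f\|_\infty V(p)$.
  So at the interior point $1$ it has a continuous linear supergradient $\Lambda$:
  \[ V(fp) \leq V(p) + \Lambda(f - 1) \qquad \text{for all } f \geq 0 . \]
  Taking $f = 0$ and $f = 2$ gives $\Lambda(1) = V(p)$.
  Hence $0 \leq V(fp) \leq \Lambda(f)$ for $f \geq 0$, and we may take $w_0$ and $A_k$ from (YH).
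  Now let $x = fp$ with $f \geq 0$ merely integrable, and let $B_k = A_k \cap \{f \leq k\}$.
  By (\ref{eqn:restrict}),
  \begin{equation} \label{eqn:dominated}
    V(x) = \lim_k V(x|_{B_k}) \leq \lim_k \Lambda(f \one_{B_k}) = x(w_0) .
  \end{equation}

  Next we correct $w_0$ so that it works for all measures.
  Let $E = \{\mu \in U : \mu(w_0) < 1\}$.
  If a probability measure $\pi$ on $E$ had a barycenter with a density in $L^2(p)$, then (\ref{eqn:dominated}) would give $1 \leq V(\bar\pi) \leq \bar\pi(w_0) < 1$.
  So (ADS) applies to $E$.
  The weight $w = w_0 + w_1$ is $p$-integrable and satisfies $\mu(w) \geq 1$ for all $\mu \in U$.
  If $\mu(w) < c < N(\mu)$ for some $\mu$ and $c$, then $\mu/c$ would violate this.
  Hence $w \in W_N$.
\end{proof}

\section{Rules that tolerate a penalty}
This section first places the problem among earlier results.
It then gives a way to build vertical scoring rules, and applies it to the whole simplex and to smaller sets of beliefs.

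\subsection{Earlier results and what they leave open}
\citet{hendrickson1971} and \citet{gneiting2007} characterize proper rules on infinite outcome spaces as families of tangents to a convex function, and \citet{ovcharov2015} studies when such tangents exist.
In our problem the convex function is not given.
Only the directions in which its tangents must be vertical are prescribed.
For finite $\Y$, \citet{waggoner2021} determines which vertical tangents yield scoring rules, and the answer depends only on supports.
Corollary \ref{cor:finite} is the easy form that this takes for penalties.

The closest work in infinite dimensions is \citet[Theorem 5.4]{brehmer2019}.
It shows that no proper rule with finite expected scores separates a nonconstant max-functional.
Later work has responded with other tools, such as tail calibration \citep{allen2025} and scores applied to upper order statistics \citep{bladt2026}.
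We keep the ordinary notion of a proper rule, with infinite expected scores allowed as they are for the log score.

The deterrent effect of unbounded punishments on rare outcomes goes back to \citet{mirrlees1999}.
The separation step in Theorem \ref{thm:general} is akin to the one used for surplus extraction by \citet{mcafee1992}.

\subsection{Tool: menus of weights}

\begin{definition}[Menu]
  A \emph{menu} is a nonempty set $W$ of weights whose \emph{value} $m(p) = \inf_{w \in W} p(w)$ is attained at every $p \in \Delta$.
  The value may be infinite.
\end{definition}

Choosing an optimal action on the forecaster's behalf is a standard source of proper rules \citep{grunwald2004}.
Here the action is a weight from the menu together with a scale.
The scale keeps the truthful expected score bounded without removing the vertical tangents.

\begin{lemma}[Rules from menus] \label{lemma:menus}
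  Given countably many menus with values $m_j$, there is a strictly proper rule $S \leq 0$ on $\Delta$ with $S(p;p) \geq -1$ for all $p$, such that $S(p;q) = -\infty$ whenever $m_j(p) < \infty = m_j(q)$ for some $j$.
\end{lemma}
\begin{proof}
  Consider one menu with value $m$.
  For each $p$ choose an optimal weight $w_p$, let $u_p = 1/(1+m(p)) \in [0,1]$, and define the loss
  \[ \ell(p,y) = (1-u_p)^2 + u_p^2 \, w_p(y) . \]
  Reading $\infty/\infty$ as $1$, we have
  \begin{equation} \label{eqn:loss}
    \int \ell(p,y) \, dq(y) \;\geq\; (1-u_p)^2 + u_p^2 \, m(q) \;\geq\; \frac{m(q)}{1+m(q)} ,
  \end{equation}
  because $u_q$ is the unique minimizer of $(1-u)^2 + u^2 m(q)$ over $u \in [0,1]$.
  Both inequalities are equalities if $p=q$.
  The second is strict if $m(p) \neq m(q)$.
  The middle term is infinite if $m(p) < \infty = m(q)$.

  Now add to the given list the singleton menus $\{\one_B\}$, where $B$ ranges over a countable algebra that generates the Borel sets.
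  Their values $p(B)$ distinguish any two beliefs.
  Number all the menus $1,2,\dots$, let $\ell_j$ be their losses, and set $S = -\sum_j 2^{-j} \ell_j$.
  The claims follow by summing (\ref{eqn:loss}).
\end{proof}

\subsection{Penalties on the whole simplex}

\begin{theorem}[Characterization of truthful penalties] \label{thm:simplex}
  Let $T$ be a penalty on $\Delta$.
  Suppose either that $T$ is an index, or that $\Y$ is $\sigma$-compact and every set $\{T<t\}$ is $F_\sigma$.
  The following are equivalent:
  \begin{enumerate}
    \item $T$ is truthful.
    \item $T$ has a certificate at every $p \in \Delta$.
    \item $T$ is Bayes-monotone.
  \end{enumerate}
  Furthermore, any countable family of such truthful penalties is tolerated by a single strictly proper rule $S \leq 0$ with $S(p;p) \geq -1$ for all $p$.
\end{theorem}
\begin{proof}
  Proposition \ref{prop:necessary} gives $(1) \implies (2) \implies (3)$.

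  Assume (3).
  Then $T$ is monotone, so by Proposition \ref{prop:fsigma} it is an index under either hypothesis.
  For each rational $t$, fix sizes $N_{t1},N_{t2},\dots$ describing $\{T<t\}$, and write $m_{tj}$ for $m_{N_{tj}}$.
  We claim that
  \begin{equation} \label{eqn:claim}
    T(p) < t \quad \implies \quad m_{tj}(p) < \infty \text{ for some } j .
  \end{equation}

  Suppose this fails for some $p$ and $t$.
  For each $j$ and each $k \geq 1$, apply Lemma \ref{lemma:dual} to $N_{tj}$ with $\varepsilon = 2^{-j-k}/k$, draw a measure from the resulting $\pi$, and multiply it by $k$.
  On a product probability space, this gives random measures $\mu_{jk}$ with
  \[ N_{tj}(\mu_{jk}) > k \qquad \text{and} \qquad \E \mu_{jk} \leq 2^{-j-k} p . \]
  Their sum $\mu$ has $\E \mu \leq p$, so it is almost surely a finite measure.
  Sizes are nondecreasing, so $N_{tj}(\mu) = \infty$ for every $j$.
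  There is at least one $j$, because $T(p) < t$; hence $\mu \neq 0$.
  Thus the random belief $q = \mu/\|\mu\|$ satisfies $T(q) \geq t > T(p)$ almost surely.
  The measure $\pi(B) = \E\big[\|\mu\| \, \one\{q \in B\}\big]$ is nonzero, is carried by $\{T \geq t\}$, and has barycenter $\E\mu \leq p$.
  This contradicts (3) and proves (\ref{eqn:claim}).

  By Lemma \ref{lemma:attain}, each $W_{N_{tj}}$ is a menu.
  Let $S$ be the rule that Lemma \ref{lemma:menus} builds from these menus.
  If $T(p) < T(q)$, choose a rational $t$ strictly between them and take $j$ from (\ref{eqn:claim}).
  Then $m_{tj}(p) < \infty$, while $m_{tj}(q) \geq N_{tj}(q) = \infty$.
  So $S(p;q) = -\infty$, and $S$ tolerates $T$ by Lemma \ref{lemma:vertical}.
  For a countable family of penalties, use all of their menus together.
\end{proof}

The designer need not give up a preferred proper rule $S_0$ on $\Delta$.
For every $\varepsilon > 0$, the rule $S_0 + \varepsilon S$ also satisfies (\ref{eqn:vertical}), and its truthful expected scores are within $\varepsilon$ of those of $S_0$.

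Combining the theorem with Proposition \ref{prop:separate} and Lemma \ref{lemma:vertical} gives the following.

\begin{corollary} \label{cor:max}
  Let $T$ be a max-functional on $\Delta$ satisfying either hypothesis of Theorem \ref{thm:simplex}.
  If $T$ is Bayes-monotone, then some strictly proper rule has regret at least $|T(p) - T(q)|$ for all $p,q$.
  Otherwise, no proper rule separates $T$.
\end{corollary}

\paragraph{Examples.}
The criterion can often be checked in a line or two.
In the first three examples the sets $\{T<t\}$ are $F_\sigma$, and $\pi$ is the law of the posterior under the prior $p$.
\begin{itemize}
  \item \emph{Dimension is truthful.}
    On $\reals^d$, let $e_n(q)$ be the infimum of $\int \min\{1, \operatorname{dist}(y,C)\} \, dq(y)$ over sets $C$ of $n$ points.
    This is continuous in $q$.
    Let $T(q) = \inf\{s > 0 : \sup_n n^{1/s} e_n(q) < \infty\}$, the upper quantization dimension \citep{graf2000} for the truncated distance.
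    As $e_n$ is an infimum of integrals, $\int e_n \, d\pi \leq e_n(p)$.
    So for $s > T(p)$, the series $\sum_k 2^{k/s} e_{2^k}(q)$ is $\pi$-integrable.
    Since $e_n$ is nonincreasing in $n$, this gives $T(q) \leq s$ almost surely.
  \item \emph{The Zipf exponent is truthful.}
    On a countable $\Y$, let $T(q) = \inf\{s \in (0,1] : \sum_y q(y)^s < \infty\}$.
    Jensen's inequality gives $\int \sum_y q(y)^s \, d\pi(q) \leq \sum_y p(y)^s$.
    The same argument applies to the indicator of infinite Shannon entropy.
  \item \emph{Missing moments are truthful.}
    On $\reals^d$, let $T(q) = \inf\{s > 0 : \E_q |Y|^{1/s} < \infty\}$.
    A moment that is finite under the prior is almost surely finite under the posterior.
  \item \emph{Lacking a Lebesgue density is not truthful.}
    A signal that reveals the outcome turns a prior with a density into a point mass.
  \item \emph{Having a tail that is not $O(1/x)$ is not truthful}, although its indicator is both an index and a max-functional.
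    Let $p([x,\infty)) = 1/x$ for $x \geq 1$.
    If $p(w) < \infty$, then $\liminf_{x \to \infty} w(x)/x = 0$, so there are points $x_k \geq 4^k$ with $w(x_k) \leq 4^{-k} x_k$.
    The belief $q$ proportional to $\sum_k 2^k x_k^{-1} \delta_{x_k}$ has $q(w) < \infty$, but its tail is not $O(1/x)$.
    So there is no certificate at $p$.
\end{itemize}

The regularity hypothesis in Theorem \ref{thm:simplex} cannot be dropped.
Both obstacles named in Section \ref{sec:sizes} can occur, the second already when the sets $\{T<t\}$ are $G_\delta$, i.e.\ countable intersections of open sets.

\begin{proposition}[Failure without regularity] \label{prop:sharp}
  Let $\Y = \{1,2,\dots\}$ and $r(n) = 2^{-n}$.
  Define penalties on $\Delta$ by
  \[ T_1(q) = \one\{q(n)/r(n) \to \infty\}, \qquad T_2(q) = \one\{\textstyle\inf_n q(n)/r(n) > 0\} . \]
  \begin{enumerate}
    \item $T_1$ is Bayes-monotone but has no certificate at $r$, so it is not truthful.
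    \item $T_2$ has a certificate at every belief, but no rule that is uniformly bounded above tolerates it.
  \end{enumerate}
\end{proposition}
\begin{proof}
  (1)
  If $\bar\pi \leq p$ and $\pi$ gives positive mass to $\{T_1 = 1\}$, then Fatou's lemma gives $T_1(p) = 1$.
  So $T_1$ is Bayes-monotone.
  If $r(w) < \infty$, there are positive $c_n \to \infty$ with $\sum_n c_n (1+w(n)) r(n) < \infty$.
  The belief $q$ proportional to $c_n r(n)$ has $q(w) < \infty$ and $T_1(q) > T_1(r)$.

  (2)
  If $T_2(p) = 1$, then $w = 0$ is a certificate.
  If $T_2(p) = 0$, choose $n_k$, with repeats allowed, such that $p(n_k) \leq 2^{-k} r(n_k)$.
  Then $\sum_k \one_{\{n_k\}}/r(n_k)$ is a certificate.

  Suppose a rule $S$ that is bounded above tolerates $T_2$.
  We may assume $S \leq 0$.
  For a bounded nonnegative sequence $x$, define
  \[ H(x) = \inf_{p \in \Delta} \; \sum_n -S(p,n) \, r(n) \, x_n . \]
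  For $x \neq 0$, properness shows that the infimum is attained at the belief $p_x$ proportional to $r(n)x_n$.
  So $H$ is finite, nonnegative, nondecreasing and concave.
  Let $X$ be the set of strictly positive sequences tending to $0$.
  For $x \in X$ put $a_n(x) = -S(p_x,n) r(n) \in [0,\infty)$.
  This sequence is a supergradient of $H$ at $x$.
  Since $T_2(p_x) < T_2(r)$, Lemma \ref{lemma:vertical} gives $\sum_n a_n(x) = \infty$.

  We smooth $H$ so that these supergradients become actual slopes.
  Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[1,2]$, and let $x\xi$ be the coordinatewise product.
  For $x \in X$, the function
  \[ \xi \mapsto H(x\xi) = \inf_{\xi' \in [1,2]^{\mathbb{N}}} \sum_n a_n(x\xi') \, x_n \xi_n \]
  is an infimum of functions continuous in the product topology, so it is Borel.
  Set $F(x) = \E H(x\xi)$, a nondecreasing function on $X$.
  A concave function of $k$ variables is differentiable almost everywhere.
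  So by Fubini's theorem, $H$ is almost surely differentiable at $x\xi$ in its first $k$ coordinates, with gradient $(a_n(x\xi))_{n \leq k}$.
  Writing $v_k$ for the indicator of $\{1,\dots,k\}$, Fatou's lemma gives
  \[ \liminf_{s \downarrow 0} \frac{F(x + s v_k) - F(x)}{s} \;\geq\; \E \sum_{n \leq k} a_n(x\xi) , \]
  and the right side tends to infinity with $k$.
  Fix $K > H(4,4,\dots)$.
  Then each $x \in X$ has a $k$ such that
  \begin{equation} \label{eqn:climb}
    F(x + s v_k) \geq F(x) + Ks \qquad \text{for all small } s > 0 .
  \end{equation}

  We finish with an ordering argument in the style of \citet{ekeland1974}.
  On $X \times [0,1]$, let $(x,\tau) \preceq (x',\tau')$ mean that $0 \leq x'_n - x_n \leq \tau' - \tau$ for all $n$ and $F(x') \geq F(x) + K(\tau' - \tau)$.
  Along any chain the sequences converge uniformly to their supremum, which therefore lies in $X$.
  Since $F$ is nondecreasing, the suprema of $x$ and $\tau$ form an upper bound for the chain.
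  By Zorn's lemma there is a maximal $(x,\tau) \succeq (r,0)$, and (\ref{eqn:climb}) forces $\tau = 1$.
  So $F(x) \geq K$.
  But every $x_n$ is at most $2$, so $F(x) \leq H(4,4,\dots) < K$, a contradiction.
\end{proof}

\subsection{General belief spaces}
We now restrict beliefs and reports to a set $\P$, which need not be convex.
The next hypothesis holds, for instance, if $\P = \{p_\theta\}$ has a $\sigma$-compact parameter space and both $p_\theta$ and $T(p_\theta)$ are continuous in $\theta$.

\begin{theorem}[Characterization on $\P$] \label{thm:general}
  Let $\P \subseteq \Delta$ be a countable union of compact sets, on each of which $T$ is continuous.
  Then $T$ is truthful on $\P$ if and only if it is Bayes-monotone on $\P$.
  In this case it is tolerated by a strictly proper rule $S \leq 0$ with $S(p;p) \geq -1$ for all $p$.
\end{theorem}
\begin{proof}
  $(\implies)$ This is Proposition \ref{prop:necessary}.

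  $(\impliedby)$
  Call the compact sets $K_n$.
  Consider the countably many pairs of nonempty compact sets of the form
  \[ A = K_n \cap \{T \leq s\}, \qquad U = K_{n'} \cap \{T \geq t\}, \qquad s < t \text{ rational.} \]
  Every pair $(p,q)$ with $T(p) < T(q)$ lies in some $A \times U$.
  By Lemmas \ref{lemma:menus} and \ref{lemma:vertical}, it suffices to find for each pair a menu whose value is finite on $A$ and infinite on $U$.

  Fix $k \geq 1$ and $p \in A$, and work in the space of finite signed measures with the weak topology.
  The barycenters of the probability measures on $U$ form a compact convex set.
  It is disjoint from the closed convex set $\{x : x \leq 2^k p\}$, since if $\bar\pi \leq 2^k p$ then $2^{-k}\pi$ would violate Bayes-monotonicity.
  By the Hahn--Banach theorem, there is a bounded continuous function $w$ with
  \[ \inf_{q \in U} q(w) > \sup_{x \leq 2^k p} x(w) . \]
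  Finiteness of the right side forces $w \geq 0$, and then that side equals $2^k p(w)$.
  After scaling, $q(w) \geq 1$ for all $q \in U$ and $p(w) < 2^{-k}$.

  The last inequality also holds in a neighborhood of $p$.
  By compactness of $A$, there is a finite set $W_k$ of weights, each with $q(w) \geq 1$ on $U$, such that $\min_{w \in W_k} p(w) < 2^{-k}$ for all $p \in A$.
  Let $W$ consist of all sums $\sum_k w_k$ with $w_k \in W_k$.
  It is a menu, because one can minimize term by term.
  Its value is at most $1$ on $A$ and infinite on $U$.
\end{proof}

For example, on the family of normal distributions $\mathcal{N}(\theta,\sigma^2)$ with $\sigma > 0$, the continuous truthful penalties are exactly the continuous nondecreasing functions of $\sigma$.
Indeed, a normal distribution is dominated by a multiple of any normal distribution with larger variance, so monotonicity and continuity force this form.
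Conversely, for such a penalty, $\exp((y-\theta)^2/2\sigma^2)/(1+y^2)$ is a certificate at $\mathcal{N}(\theta,\sigma^2)$.

Theorem \ref{thm:general} also shows what Bayes-monotonicity means for a penalty with no regularity beyond measurability.

\begin{corollary}[Arbitrary Borel penalties] \label{cor:ae}
  A Borel function $T: \Delta \to \reals$ is Bayes-monotone if and only if, for every probability measure $\Pi$ on $\Delta$, it is truthful on some Borel set $\P$ with $\Pi(\P) = 1$.
\end{corollary}
\begin{proof}
  $(\implies)$
  By Lusin's theorem, $T$ is continuous on each of a sequence of compact sets whose union $\P$ has full measure.
  Apply Theorem \ref{thm:general}.

  $(\impliedby)$
  Given $\bar\pi \leq p$, take $\Pi$ proportional to $\pi + \delta_p$.
  Then $\P$ contains $p$ and carries $\pi$.
  Apply Proposition \ref{prop:necessary} on $\P$.
\end{proof}

Two questions remain open.
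The first is to characterize truthfulness on all of $\Delta$ for arbitrary Borel penalties; by Proposition \ref{prop:sharp}, some further condition is needed.
The second is to decide when the tolerating rule can be chosen real-valued, as in the variance example of the introduction, and jointly Borel in the report and the outcome.
The construction of Theorem \ref{thm:simplex} guarantees neither.

\end{document}
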